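# A One-Lemma Proof of Pareto-Optimality and Termination for Multi-Objective Conflict-Based Search

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-Objective Conflict-Based Search (MO-CBS), due to Ren, Rathinam and Choset, plans collision-free paths for several agents under several objectives. Its main guarantee concerns finite graphs with strictly positive edge cost vectors: if the instance is feasible, the search terminates and returns the entire Pareto-optimal front. (When a time horizon is imposed, feasibility and the front refer to paths within it.) The published analysis uses four lemmas and treats optimality and termination separately. This article derives both from one short lemma, which compares an arbitrary conflict-free solution with the root of an arbitrary search tree. The proof covers the basic and the tree-by-tree expansion strategies, every exact low-level planner, and both finite and unbounded horizons. It also supplies a step that the published termination argument lacks when the horizon is unbounded.

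**Note to Practitioners**—The algorithm is unchanged. The proof shows that an implementation may switch between its search trees in any order, provided that each selected node is non-dominated among the open nodes of its own tree. Costs need some care: without a time horizon, a wait action that is free in one objective can make the search run forever on a feasible instance.

## I. Introduction

Multi-Objective Multi-Agent Path Finding (MOMAPF) asks for collision-free paths for a team of agents when each action has a vector of costs, such as time and risk. The objectives usually compete, so the desired output is one solution for each Pareto-optimal cost vector. Ren, Rathinam and Choset [1] introduced MO-CBS for this problem. Their main result [1, Theorems 1 and 2] is that, on a feasible instance with a finite graph and strictly positive costs, MO-CBS finds the entire Pareto-optimal front in finite time.

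Their optimality proof tracks the changing set of Pareto-optimal solutions whose costs are still missing. Three lemmas show that a node representing such a solution survives filtering, survives splitting, and is therefore always open. A fourth lemma addresses termination by a separate argument.

This article replaces the four lemmas with one. For any conflict-free solution and any search tree, we define a fixed vector $b$ and show that some recorded solution, or some open node of that tree, always costs at most $b$. The proof inspects a single node, the last one generated with a certain property. Pareto-optimality follows by choosing the tree so that $b$ is the cost of the given solution. Termination follows because no node of the tree whose cost is dominated by $b$ can be split.

Sec. II discusses earlier work and Sec. III states the problem. Sec. IV recalls the algorithm, and Sec. V contains the proof. Sec. VI compares it with the original analysis and examines the assumptions, and Sec. VII concludes.

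## II. Related Work

### A. Conflict-Based Search

Conflict-Based Search (CBS) is due to Sharon et al. [2], whose analysis rests on the fact that splitting a conflict loses no conflict-free solution. The invariant that a solution is either covered by an open node or matched by one already found is standard in branch and bound. It appears in recent single-objective analyses of CBS variants [3], [4]. In [3], node selection is shown not to affect correctness, assuming that the search tree is finite. Termination on infeasible instances is obtained in [5] by modifying single-objective CBS.

### B. Multi-Objective Conflict-Based Search

The closest arguments are those of [1] and of Ge et al. [6]. From [1, Definition 3 and Lemma 2] we take the idea of comparing a node with a solution agent by agent, and the step that passes this comparison to a child. That step is proved again below.

Ge et al. analyze two new splitting rules by adapting the induction of [1], and they refer to [1] for the proofs of the final theorems. They also follow arbitrary solutions from a node to its children. They use componentwise maxima to build cost lower bounds that their algorithm stores in its nodes. Here a componentwise maximum serves as an upper bound and occurs only in the analysis.

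Binary branching [7] and its approximate extensions [8] are different algorithms, and their analyses are not considered here. No result from these papers is assumed in our proof.

## III. Problem Formulation

Agents $I=\{1,\dots,N\}$ move in a finite graph $G=(V,E)$, in which self-loops represent waiting. Each edge takes one time step and has a cost vector in $(0,\infty)^M$.

Fix a horizon $T$, which is a positive integer or $\infty$. A *path* $\pi^i$ of agent $i$ is a finite walk of at most $T$ edges from its start to its destination, beginning at time $0$. Its cost $g(\pi^i)$ is the sum of its edge costs. A *joint path* is a tuple $\pi=(\pi^1,\dots,\pi^N)$, with cost $g(\pi)=\sum_i g(\pi^i)$.

Two agents have a *conflict* if they occupy one vertex at the same time, or exchange vertices during the same step. The proof applies whether agents stay at their destinations or disappear when their paths end. An instance is *feasible* if it has a conflict-free joint path.

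**Definition 1 (Dominance).** Write $a\le b$ if $a(m)\le b(m)$ for every component $m$. The vector $a$ *dominates* $b$ if $a\le b$ and $a\ne b$.

A member of a set of paths is *Pareto-optimal* in that set if its cost is not dominated by the cost of any member. The *Pareto-optimal front* $\mathcal C^*$ is the set of costs of the Pareto-optimal members of the set of conflict-free joint paths.

Positivity of the costs is used only through the following fact.

> **(F)** For any vector $b$, only finitely many paths, individual or joint, have a cost that is not dominated by $b$.

Indeed, let $\varepsilon>0$ be a lower bound on all components of all edge costs. A path with more than $\max_m b(m)/\varepsilon$ edges in total exceeds $b$ in every component.

Apply (F) with $b$ equal to the cost of a member $p$ of some set of paths. It shows that the set has finitely many Pareto-optimal members. It also shows that finitely many members cost at most $g(p)$. Taking a minimal one among these gives a Pareto-optimal member that costs at most $g(p)$.

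## IV. A Brief Review of MO-CBS

### A. Conflicts and Constraints

A *constraint* $\omega^i$ forbids agent $i$ to occupy a given vertex, or to traverse a given edge, at a given time. *Splitting* a conflict between agents $i$ and $j$ produces two constraints $\omega^i,\omega^j$, each forbidding one agent's part in that conflict. A joint path violates both exactly when it contains the conflict. Hence:

> **(S)** When a conflict of $\pi$ is split, $\pi$ violates both constraints, and every conflict-free joint path satisfies at least one.

### B. Two Level Search

Given a constraint set $\Omega$, *LowLevelSearch*$(i,\Omega)$ considers the paths of agent $i$ that satisfy its constraints in $\Omega$, and returns one path for each Pareto-optimal cost among them. We call any planner that does this *exact*. By the last paragraph of Sec. III:

> **(L)** The returned set is finite. For every path $\sigma^i$ satisfying $\Omega$, it contains a path $p$ with $g(p)\le g(\sigma^i)$.

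A high-level *node* $P=(\pi,\Omega)$ holds a joint path and a constraint set, and its cost is $g(\pi)$. The set $\mathcal C$ holds costs of conflict-free joint paths found so far, each stored with its joint path. *Filter*$(P)$ is true when some $c\in\mathcal C$ satisfies $c\le g(\pi)$. Alg. 1 restates [1, Algorithm 1].

**Algorithm 1: MO-CBS**

```
 1: OPEN ← all roots (π, ∅) with π^i ∈ LowLevelSearch(i, ∅) for each i
 2: C ← ∅
 3: while OPEN is not empty do
 4:     pop a node P = (π, Ω) from OPEN
 5:     if Filter(P) then continue
 6:     if π is conflict-free then
 7:         delete from C the vectors dominated by g(π); add g(π) to C
 8:         continue
 9:     split a conflict of π into two constraints
10:     for each of the two constraints ω^i do
11:         for each p ∈ LowLevelSearch(i, Ω ∪ {ω^i}) do
12:             generate P' = (π with π^i replaced by p, Ω ∪ {ω^i})
13:             if not Filter(P') then add P' to OPEN
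14: return C
```

A node that reaches line 9 is said to be *split*. Its *children* are all the nodes generated on line 12, including those rejected on line 13. The generated nodes form finitely many trees $\mathcal T_r$, one for each root, and $\mathrm{OPEN}_r$ denotes the nodes of $\mathcal T_r$ that are in OPEN. The joint path of every node satisfies that node's constraints, because an agent is replanned whenever it receives a constraint.

### C. Variants

Basic MO-CBS pops a node whose cost is non-dominated in OPEN. The tree-by-tree variant, MO-CBS-t, exhausts the trees in turn and pops a node whose cost is non-dominated in the current $\mathrm{OPEN}_r$. It creates each root on demand, which gives the same search as placing all roots in OPEN on line 1. Both strategies satisfy the following condition, which is all that we assume about line 4.

> **(P)** When a node of $\mathcal T_r$ is popped, its cost is not dominated by the cost of any node in $\mathrm{OPEN}_r$.

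## V. Analysis

Throughout this section, the instance is as in Sec. III, the low-level planner is exact, and line 4 obeys (P). Maxima of vectors are taken componentwise.

### A. Pareto-optimality

**Lemma 1.** *Let $\sigma$ be a conflict-free joint path, and let $\mathcal T_r$ be any tree, with root $(\rho,\emptyset)$. Put*

$$b^i=\max\{g(\rho^i),\,g(\sigma^i)\},\qquad b=\sum_{i\in I}b^i .$$

*Whenever line 3 is reached, there is a vector $c\le b$ that belongs to $\mathcal C$ or is the cost of a node in $\mathrm{OPEN}_r$.*

*Proof.* Consider the nodes $(\pi,\Omega)$ of $\mathcal T_r$ generated so far for which

$$\sigma\text{ satisfies }\Omega\qquad\text{and}\qquad g(\pi^i)\le b^i\ \text{ for all } i\in I. \tag{1}$$

The root is one of them. Let $P$ be the one generated last. Its cost is at most $b$.

Suppose that $P$ has been split. By (S), $\sigma$ satisfies one of the two new constraints, say $\omega^i$. By (L), the corresponding low-level call returned a path $p$ with $g(p)\le g(\sigma^i)\le b^i$. The child built from $p$ keeps the other agents' paths, so it satisfies (1). This contradicts the choice of $P$.

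Thus $P$ is in $\mathrm{OPEN}_r$, or was filtered, or had its cost added to $\mathcal C$. In the first case, take $c$ to be its cost. In the other two cases, $\mathcal C$ contained a vector at most $b$ at that moment. It still contains one, because line 7 deletes a vector only when it adds a smaller one. ∎

**Theorem 1 (Pareto-optimality).** *If MO-CBS terminates, it returns $\mathcal C=\mathcal C^*$.*

*Proof.* Let $\sigma$ be any conflict-free joint path. By (L), some root $(\rho,\emptyset)$ has $g(\rho^i)\le g(\sigma^i)$ for all $i$, and for this root $b=g(\sigma)$. Since OPEN is empty at termination, Lemma 1 gives $c\in\mathcal C$ with $c\le g(\sigma)$.

Every vector in $\mathcal C$ is the cost of a conflict-free joint path. So $c=g(\sigma)$ when $\sigma$ is Pareto-optimal, which proves $\mathcal C^*\subseteq\mathcal C$. Conversely, any vector dominated by $g(\sigma)$ is dominated by $c$, and lines 5 and 7 ensure that no member of $\mathcal C$ dominates another. Hence no conflict-free $\sigma$ has a cost that dominates a member of $\mathcal C$, which proves $\mathcal C\subseteq\mathcal C^*$. ∎

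### B. Completeness

**Theorem 2 (Completeness).** *On a feasible instance, MO-CBS terminates. It then returns the entire front $\mathcal C^*$, with one conflict-free joint path for each of its vectors.*

*Proof.* Fix a conflict-free $\sigma$ and a tree $\mathcal T_r$, and let $b$ be as in Lemma 1. Suppose that a node $(\pi,\Omega)$ of $\mathcal T_r$ is split, and let $c\le b$ be the vector given by the lemma at the start of that iteration. Then $c$ does not dominate $g(\pi)$, by line 5 if $c\in\mathcal C$ and by (P) otherwise. Therefore $b$ does not dominate $g(\pi)$. By (F), the split nodes of $\mathcal T_r$ hold only finitely many distinct joint paths, say $K$.

No joint path occurs twice along a branch, since by (S) the joint path of a split node violates a constraint of every node below it. So $\mathcal T_r$ has depth at most $K$. Each node has finitely many children by (L), so $\mathcal T_r$ is finite. There are finitely many trees and each iteration pops a different node, so the search terminates. Theorem 1 identifies the output. ∎

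**Remark.** Theorems 1 and 2 give both theorems of [1], for all the variants considered there. As in [1], termination on infeasible instances is not claimed. Two points about the horizon complete the correspondence.

- For finite $T$, the front refers to paths within the horizon. By Sec. III, the unrestricted problem has finitely many Pareto-optimal solutions, and every conflict-free joint path costs at least as much as one of them. Once $T$ accommodates all of these solutions, the two fronts coincide.
- For $T=\infty$, each low-level call is still a finite search. Let $\tau\ge0$ be a time after all constraints in $\Omega$. A Pareto-optimal path satisfying $\Omega$ repeats no vertex between time $\tau$ and its end, because deleting the cycle would lower its cost and violate no constraint. It therefore has fewer than $\tau+|V|$ edges.

## VI. Discussion

### A. Relationship to the Original Analysis

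Three choices shorten the proof.

1. Lemma 1 allows the node under consideration to be filtered, since filtering itself supplies the required vector. This removes the set of undiscovered Pareto-optimal solutions and the need for [1, Lemma 1].
2. Condition (1) does not change during the search. Taking the last node that satisfies it replaces the induction over iterations, and its cases, in [1, Lemma 3].
3. The maximum in $b^i$ makes every root satisfy (1), so the same lemma bounds every tree. The nodes tracked in [1] need not lie in the tree that MO-CBS-t is currently exhausting.

The third choice also fills a gap. The proof of [1, Lemma 4] asserts that *Filter* removes every node whose cost is at least some vector of $\mathcal C^*$. However, *Filter* consults $\mathcal C$, which is empty until a solution is found. For finite $T$ this does no harm, as there are only finitely many joint paths. For $T=\infty$, the following example shows that a termination proof must use the selection rule, which that argument does not do.

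### B. An Example

Let $T=\infty$, and let agents stay at their destinations at no cost after their paths end. Take an undirected star with center $x$ and leaves $u,v,w$, with a self-loop at every vertex. Agent 1 travels from $u$ to $v$, and agent 2 starts and ends at $x$. The paths $(u,x,v)$ and $(x,w,x)$ show that the instance is feasible.

Let $P_k$ be the node in which agent 2 has the path $(x)$ and agent 1 is forbidden from $x$ at times $1,\dots,k$. Under either cost assignment below, the only Pareto-optimal path of agent 1 waits $k$ times at $u$ and then moves to $x$ and $v$. It meets agent 2 at time $k+1$. Thus $P_0$ is the root, and splitting $P_k$ generates $P_{k+1}$.

*1) The selection rule matters.* Let $M=1$, with unit costs. A rule that pops $P_0,P_1,P_2,\dots$ never finds a solution. So (P) cannot simply be omitted from Theorem 2.

*2) Positivity matters.* Let moves cost $(1,1)$ and waits cost $(1,0)$. Then $P_k$ costs $(k+2,2)$. In a conflict-free joint path each agent moves at least twice, so the second cost component is at least $4$. No $P_k$ is ever filtered, and OPEN never empties under any selection rule. So Theorem 2 does not extend to all non-negative costs.

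## VII. Conclusion and Future Work

On feasible instances with a finite graph and strictly positive costs, one lemma yields both the termination and the Pareto-optimality of MO-CBS. The argument applies to every exact low-level planner and every selection rule that is non-dominated within each tree. It would be useful to know whether a similar bound shortens the analyses of the algorithms in [6]–[8], and which weaker conditions on the costs still ensure termination.
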